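# MAXIMISATION OF A BICRITERION QUASI-CONCAVE FUNCTION UNDER TOTALLY UNIMODULAR CONSTRAINTS WITH AN OPTIMAL NUMBER OF GRADIENT EVALUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prasad, Aneja and Nair gave a bisection method which locates the maximum of a smooth increasing quasi-concave function $g(c_1x,c_2x)$ on a polytope, up to a final search along one edge. With $n$ variables it can take $n-1$ iterations, even when there is only one equation. For $m$ totally unimodular equations and $n$ bounded variables, we give a randomised algorithm that needs an expected $O(m\log(2n/m))$ linear programs and gradient evaluations, and polynomially many other operations. The bound does not depend on the criteria, the right-hand side or the bounds on the variables. For $m\ge3$ and $n\ge2m$, no algorithm can improve the order of the number of evaluations. A deterministic version loses one logarithmic factor. For capacitated networks the work is that of about one minimum cost flow problem per node, where parametric search uses about one per arc.

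## 1. Introduction

Let
$$K=\{x: Ax=b,\ 0\le x\le u\},\qquad Z=\{(c_1x,c_2x):x\in K\},$$
where $A$ is an integer $m\times n$ matrix of rank $m$, $n\ge2$, and $K$ is non-empty and bounded. The vectors $b,c_1,c_2$ are real, and each $u_j$ is positive or infinite. Let $g$ be quasi-concave and continuously differentiable on an open convex set containing $Z$, with both partial derivatives positive on $Z$. Our problem is to maximise $g(c_1x,c_2x)$ on $K$.

Prasad, Aneja and Nair [14] treated this problem in standard form. Their Algorithm 1 solves one linear program (LP) per iteration. By their Theorem 1, it ends with an optimal point or with a segment of the efficient frontier of $Z$ that contains one. Producing such a point or segment, with corresponding points of $K$, will be called *locating the optimum*. What remains is a search in one variable, which we do not count.

No bound on the number of iterations is given in [14], although bisection is argued to be better than Geoffrion's walk along the frontier [8]. That frontier can be exponentially long even for networks [16].

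Several bounds are known for closely related problems.

- For constrained shortest paths, Mehlhorn and Ziegelmann [11] bounded the same bisection by the logarithm of the size of the data.
- Jüttner [9] gave bounds for 0–1 problems that are free of the data. For paths they are of order $n$ up to logarithmic factors.
- Dadush, Koh, Natura and Végh [4] solve 0–1 ratio problems with $O(n\log n)$ linear optimisations.
- Megiddo's parametric search [10] can be combined with Orlin's flow algorithm [13]. Up to logarithmic factors, it then solves $n$ flow problems on a capacitated network and $m$ on an uncapacitated one.

To our knowledge, no bound nearly linear in $m$ was known for capacitated networks or for general totally unimodular matrices.

In Section 2 we prove such a bound. For totally unimodular $A$, an expected $O(m\log(2n/m))$ LPs and gradient evaluations suffice (Theorem 1). Deterministically, $O(m\log(2n/m)\log n)$ suffice (Theorem 2). Both theorems extend to other integer matrices, with a dependence on the largest minor. In Section 3 we prove a matching lower bound on the number of evaluations for $m\ge3$ and $n\ge2m$ (Theorem 3). We also show that the algorithm of [14] can need $n-1$ iterations.

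The idea of discarding variables whose reduced costs remain large under small changes of the objective is due to Tardos [15]; see also [3]. Her argument guarantees one discarded variable at a time. We measure progress by the number of surviving *bases*, and reduce it by sampling, in the spirit of Clarkson [2].

## 2. Maximisation of Bicriterion Quasi-Concave Function

Let $\Delta$ be a given positive integer bounding the absolute values of the $m\times m$ minors of $A$. If $A$ is totally unimodular we take $\Delta=1$. Put
$$G=m\Delta,\qquad H=16G^2 .$$
Write $a_j$ for the $j$th column of $A$. A *basis* is a set $B$ of $m$ indices with $A_B$ non-singular. For a set $E$ of indices, the Cauchy–Binet formula gives
$$D(E):=\det(A_EA_E^T)=\sum_{B\subseteq E}(\det A_B)^2 .$$
In particular $D:=\det(AA^T)\le\binom nm\Delta^2$.

Every LP below has constraint matrix $A$. Only the objective, the right-hand side and the bounds vary. Solving an LP means finding optimal primal and dual solutions.

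### Preliminary Results

Let $L(\lambda)$ be the problem of maximising $(c_1+\lambda c_2)x$ on $K$, and put
$$\alpha(z)=\frac{\partial g}{\partial z_2}(z)\Big/\frac{\partial g}{\partial z_1}(z).$$
Since $g$ is quasi-concave with non-zero gradient, for $z,z'\in Z$ we have
$$g(z')\ge g(z)\ \Rightarrow\ (1,\alpha(z))\cdot(z'-z)\ge0, \tag{1}$$
with strict inequality if $g(z')>g(z)$. Hence $z$ is optimal if and only if it maximises the linear function $(1,\alpha(z))\cdot z'$ over $z'\in Z$. Fix an optimal point $z^*$ once and for all, and put $\lambda^*=\alpha(z^*)$.

The first lemma is a three-way form of the comparison used in [14]. We call it a *test* of $\lambda$.

**LEMMA 1.** *Given $\lambda>0$, three LPs and two gradient evaluations either locate the optimum, or show that $\lambda^*>\lambda$, or show that $\lambda^*<\lambda$.*

*Proof.* Solve $L(\lambda)$. Its optimal face is obtained by fixing the variables with non-zero reduced cost at their bounds. Minimise and maximise $c_2x$ on this face, and let $z^-$ and $z^+$ be the resulting points of $Z$.

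If $\alpha(z^-)\ge\lambda\ge\alpha(z^+)$, some point of the segment $[z^-,z^+]$ has $\alpha=\lambda$. That point is optimal.

Suppose $\alpha(z^+)>\lambda$. By (1) and the choice of $z^+$,
$$(1,\alpha(z^+))\cdot(z^*-z^+)\ \ge\ 0\ \ge\ (1,\lambda)\cdot(z^*-z^+).$$
Therefore $z_2^*\ge z_2^+$. If equality holds, then $z^*=z^+$ and $\lambda^*>\lambda$. Otherwise $z^*$ is not on the segment, so
$$(1,\lambda)\cdot(z^*-z^+)<0\le(1,\lambda^*)\cdot(z^*-z^+),$$
and again $\lambda^*>\lambda$. Symmetrically, $\alpha(z^-)<\lambda$ implies $\lambda^*<\lambda$. ∎

For a basis $B$ and a row vector $w$, let
$$r^B(w)=w-w_BA_B^{-1}A .$$
This vector vanishes on $B$, and it is unchanged when a vector $yA$ is added to $w$. By Cramer's rule,
$$\|r^B(w)-w\|_\infty\le G\max_{i\in B}|w_i|. \tag{2}$$

When $B$ is understood, write $r(\lambda)=r^B(c_1+\lambda c_2)$. An open interval is *settled for $B$* if each of the affine functions
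$$H\,r_j(\lambda)-h\,r_p(\lambda)\qquad(1\le j,p\le n,\ \ h\text{ an integer},\ \ |h|\le H^2)$$
has constant sign on it. The possible signs are positive, negative and zero.

**LEMMA 2.** *Let $k$ bases, their reduced costs, and an open interval $I\subseteq(0,\infty)$ containing $\lambda^*$ be given. With $O(\log(kn\Delta))$ tests we can locate the optimum, or find an open subinterval containing $\lambda^*$ that is settled for all $k$ bases. The other work is $O(kn^2\log(kn\Delta))$ operations.*

*Proof.* A binary search among the at most $kn$ roots of the functions $r_j$ makes all their signs constant on $I$.

For $r_p\not\equiv0$, the ratio $Hr_j/r_p$ is now constant or strictly monotone on $I$. In the second case, the points of $I$ where it equals an integer $h$ with $|h|\le H^2$ form a monotone sequence, indexed by consecutive integers. The range of indices is found by binary search, without tests. We obtain at most $kn^2$ implicit sequences, each of length at most $2H^2+1$.

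Give the middle term of each sequence a weight equal to the length of that sequence, and let $\mu$ be the weighted median of the middle terms. If $\mu\in I$, test it and shorten $I$. Otherwise its position relative to $\lambda^*$ is already known.

Suppose $\mu<\lambda^*$. In every sequence whose middle term is at most $\mu$, discard that term and all smaller ones. This removes at least a quarter of all terms, and none of the removed terms lies in the current $I$. The case $\mu>\lambda^*$ is symmetric. After $O(\log(knH))$ repetitions no term is left. Each repetition costs $O(kn^2)$ operations. ∎

We need a fixed rule for choosing among optimal dual solutions. Take any $\hat x\in K$. Put $e_j=(\Delta^2+2)^j$ if $\hat x_j<u_j$, and $e_j=-(\Delta^2+2)^j$ otherwise. Let $d=Ae$.

**LEMMA 3.** *For every $w$, exactly one optimal dual vector $y$ of $\max\{wx:x\in K\}$ minimises $yd$. It can be found with two LPs. The vector $s(w)=w-yA$ has the following properties.*

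*(i) $s(tw+y'A)=t\,s(w)$ for all $t>0$ and all $y'$.*

*(ii) $s(w)$ vanishes on some basis $B'$, and then $s(w)=r^{B'}(w)$.*

*(iii) Every segment of vectors $w$ can be cut into finitely many closed pieces, on each of which $s=r^{B'}$ for a fixed basis $B'$.*

The proof is in the Appendix.

Put $s^*=s(c_1+\lambda^*c_2)$, and for each basis put
$$\tau^*(B)=\max_{i\in B}|s_i^*| .$$
These numbers rank the bases. The algorithm does not know the ranking. The next lemma shows that it can nevertheless discard every basis ranked no better than a given one.

**LEMMA 4.** *Let $\lambda_0$ and $\lambda^*$ lie in an interval settled for $B$. Put $s^0=s(c_1+\lambda_0c_2)$ and $\tau^0=\max_{i\in B}|s_i^0|$.*

*(i) If $\tau^0=0$, every optimal solution of $L(\lambda_0)$ maximises $g(c_1x,c_2x)$ on $K$.*

*(ii) If $\tau^0>0$, then*
$$\{j:s_j^*=0\}\ \subseteq\ \{j:|s_j^0|<\tau^0/2\}\ \subseteq\ \{j:|s_j^*|<\tau^*(B)\}.$$

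*Proof.* (i) Here $s^0=r(\lambda_0)$. The signs of $r(\lambda)$ are constant on the interval. By complementary slackness, an optimal solution $x^0$ of $L(\lambda_0)$ is therefore optimal for $L(\lambda)$ throughout the interval. Let $z^0$ be its image. The affine function $(1,\lambda)\cdot(z^*-z^0)$ of $\lambda$ is non-positive on the interval and zero at the interior point $\lambda^*$. Hence $z^0=z^*$.

(ii) Let $s^0$ vanish on the basis $B^0$, and choose $p\in B^0$ with $|r_p(\lambda_0)|$ largest. We have both $s^0=r^{B^0}(r(\lambda_0))$ and $r(\lambda_0)=r^B(s^0)$. Applying (2) to each gives
$$\|s^0-r(\lambda_0)\|_\infty\le G|r_p(\lambda_0)|,\qquad |r_p(\lambda_0)|\le G\tau^0. \tag{3}$$
Since $r$ vanishes on $B$ and $\tau^0>0$, the first inequality gives $r_p(\lambda_0)\ne0$. Thus $r_p(\lambda^*)$ is non-zero and has the same sign. Put
$$v=\frac{r(\lambda_0)}{|r_p(\lambda_0)|},\qquad v'=\frac{r(\lambda^*)}{|r_p(\lambda^*)|},\qquad \sigma=s(v),\qquad\sigma'=s(v').$$
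By Lemma 3(i), $\sigma$ and $\sigma'$ are positive multiples of $s^0$ and $s^*$. Let $\tau=\max_{i\in B}|\sigma_i|$ and $\tau'=\max_{i\in B}|\sigma'_i|$. Then (3) yields
$$\|\sigma-v\|_\infty\le G,\qquad 1/G\le\tau\le G. \tag{4}$$

The interval is settled, so $v_j$ and $v'_j$ compare in the same way with every multiple of $1/H$ in $[-H,H]$. Each index $j$ is therefore of one of two kinds:

- *small*: $|v_j|\le H$ and $|v_j-v'_j|\le1/H$;
- *large*: $v_j$ and $v'_j$ both exceed $H$, or are both below $-H$.

For $0\le t\le1$ let $v(t)=v+t(v'-v)$ and $f(t)=s(v(t))-v(t)$. We claim that
$$\|f(t)-f(0)\|_\infty\le Gt/H. \tag{5}$$
We use induction over the pieces of Lemma 3(iii). Suppose (5) holds at the left end $t_0$ of a piece with basis $B'$. For $i\in B'$,
$$|v_i(t_0)|=|f_i(t_0)|\le 2G<H,$$
so every index of $B'$ is small. On this piece $f(t)=-v_{B'}(t)A_{B'}^{-1}A$. By (2), $\|f(t)-f(t_0)\|_\infty\le G(t-t_0)/H$. This proves (5).

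For a small index $j$, (4) and (5) give
$$|\sigma_j-\sigma'_j|\le\frac{G+1}{H}\le\frac1{8G}\le\frac\tau8 .$$
All indices of $B$ are small, so $\tau'\ge7\tau/8$. For a large index, both $|\sigma_j|$ and $|\sigma'_j|$ exceed $H-2G>\tau$.

Consequently, if $\sigma'_j=0$, then $j$ is small and $|\sigma_j|<\tau/2$. If $|\sigma_j|<\tau/2$, then $j$ is small and $|\sigma'_j|<5\tau/8<\tau'$. These are the two inclusions. ∎

The algorithm has a parameter $k\ge1$. It keeps an interval $I$ containing $\lambda^*$, and a set $E$ of columns from which bases are drawn. One pass through Steps 1–4 is a *round*.

### Algorithm A

*Step 0:* Find $\hat x\in K$ and compute $d$. Set $I=(0,\infty)$ and $E=\{1,\dots,n\}$.

*Step 1:* Draw bases $B_1,\dots,B_k\subseteq E$ independently, choosing $B$ with probability $(\det A_B)^2/D(E)$.

*Step 2:* Shorten $I$ by Lemma 2 until it is settled for $B_1,\dots,B_k$. If a test locates the optimum, stop.

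*Step 3:* Take any $\lambda_0\in I$. Find an optimal solution $x^0$ of $L(\lambda_0)$ and the vector $s^0=s(c_1+\lambda_0c_2)$. Set
$$\tau=\min_{1\le i\le k}\ \max_{j\in B_i}|s_j^0| .$$
If $\tau=0$, stop and return $x^0$.

*Step 4:* Replace $E$ by $\{j\in E:|s_j^0|<\tau/2\}$ and go to Step 1.

Step 1 is volume sampling, which takes polynomial time [5]. For totally unimodular $A$ it draws a uniformly random basis.

### Validity of Algorithm

**THEOREM 1.** *Algorithm A always locates the optimum, in at most $n-m+1$ rounds. The expected number of rounds is at most $3+\log_{k+1}D$. Each round uses $O(\log(kn\Delta))$ LPs and gradient evaluations, and a number of other operations polynomial in $k$, $n$ and $\log\Delta$.*

*In particular, let $A$ be totally unimodular and take $k=n$. Then the expected total number of LPs and gradient evaluations is*
$$O(\log(nD))=O\big(m\log(2n/m)\big).$$
*The bound $O(m\log(2n/m))$ also holds whenever $\Delta\le n^{O(1)}$.*

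*Proof.* Both ways of stopping are correct, by Lemmas 1 and 4(i).

By the first inclusion in Lemma 4(ii), $E$ always contains every $j$ with $s_j^*=0$. By Lemma 3(ii), it therefore always contains a basis, and $D(E)\ge1$. Step 4 removes at least one element of each $B_i$. So there are at most $n-m+1$ rounds.

Suppose a round reaches Step 4 and replaces $E$ by $E'$. By the second inclusion in Lemma 4(ii), every basis $B\subseteq E'$ satisfies
$$\tau^*(B)<\min_i\tau^*(B_i). \tag{6}$$
The function $\tau^*$ does not depend on the random choices. If $B$ is a further independent draw from the distribution of Step 1, symmetry shows that (6) has probability at most $1/(k+1)$.

Define $X_t$ to be $D(E)$ after $t$ rounds if the algorithm is still running, and $0$ otherwise. We have shown that
$$\mathbb E[X_{t+1}\mid\text{first }t\text{ rounds}]\le X_t/(k+1).$$
A non-zero value of $X_t$ is at least $1$. Hence round $t+1$ is begun with probability at most $\min\{1,D(k+1)^{-t}\}$. Summing over $t\ge0$ gives $3+\log_{k+1}D$ as an upper bound.

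The cost of a round follows from Lemmas 1–3. For $k=n$ and $\Delta\le n^{O(1)}$, the expected total is
$$O\big((1+\log D/\log n)\log n\big)=O(\log(nD)).$$
Finally, both $\log\binom nm$ and $\log n$ are $O(m\log(2n/m))$. ∎

For rational data and totally unimodular $A$, all values of $\lambda$ that occur have polynomial size, and the LPs can be solved by the algorithm of Tardos [15]. The whole procedure is then strongly polynomial in expectation, counting each comparison of $\alpha(z)$ with $\lambda$ as one operation.

**THEOREM 2.** *Step 1 can be replaced by a deterministic polynomial step so that at most $1+2\ln D$ rounds are needed. The optimum is then located with $O((1+\log D)\log(n\Delta))$ LPs and gradient evaluations. For totally unimodular $A$ this is $O(m\log(2n/m)\log n)$.*

*Proof.* For $j\in E$ let
$$\ell_j=a_j^T(A_EA_E^T)^{-1}a_j .$$
Removing column $j$ multiplies $D(E)$ by $1-\ell_j$. Thus $\ell_j$ is the probability that the random basis of Step 1 contains $j$.

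Take $k=2n$, and form the matroid with $\lceil k\ell_j\rceil$ parallel copies of each column $j\in E$. By Edmonds' theorem [7], a matroid of rank $m$ has $k$ disjoint bases if and only if every set $F$ has at least $k(m-\operatorname{rank}F)$ elements outside it. The bases can then be found in polynomial time by matroid partitioning.

It suffices to check sets $F$ that contain all copies of each of their columns. Every basis has at least $m-\operatorname{rank}F$ elements outside $F$, so
$$\sum_{j\notin F}\lceil k\ell_j\rceil\ge k\sum_{j\notin F}\ell_j\ge k(m-\operatorname{rank}F).$$
We obtain bases $B_1,\dots,B_k\subseteq E$ in which each $j$ occurs at most $\lceil k\ell_j\rceil$ times. Use these in Step 1.

The set $R$ removed in Step 4 meets every $B_i$. Hence $\sum_{j\in R}(k\ell_j+1)\ge k$, and so $\sum_{j\in R}\ell_j\ge1/2$.

Remove the columns of $R$ one at a time. The rank stays equal to $m$. Each removal decreases $A_EA_E^T$ in the positive semidefinite order, so it can only increase the remaining $\ell_j$. Therefore
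$$D(E\setminus R)\le D(E)\prod_{j\in R}(1-\ell_j)\le \exp(-1/2)\,D(E).$$
Since $D(E)\ge1$ throughout, the theorem follows. ∎

### Special Case: Network Flows

Let $K$ be the set of feasible flows in a connected network with $m+1$ nodes and $n$ arcs. The bases are the spanning trees, and every LP above is a minimum cost flow problem.

**COROLLARY.** *On a network with arbitrary supplies, capacities and criteria, for which $K$ is non-empty and bounded, the optimum can be located with an expected $O(m\log^2n)$ minimum cost flow computations and gradient evaluations, and $O(mn^2\log^2n)$ other operations. The expected total is $O(mn^2\log^4n)$ arithmetic operations.*

*Proof.* Take $k=1$ in Theorem 1. The expected number of rounds is $O(m\log n)$.

A uniformly random spanning tree is obtained by a random walk in expected time $O(mn)$ [1]. Its reduced costs take $O(n)$ operations. By Lemma 2, the rest of a round takes $O(\log n)$ flow problems and $O(n^2\log n)$ operations. Orlin's algorithm [13] solves each flow problem in $O(n^2\log^2n)$ operations. ∎

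Parametric search over Orlin's algorithm gives order $n^3$ on capacitated networks, up to logarithmic factors. The corollary therefore saves a factor of about $n/m$.

### Discrete Case

For integral solutions, [14] first locates the continuous optimum and then enumerates integral points near it. Algorithm A can replace the first phase.

For their series-parallel system with $\nu$ components, with reliabilities strictly between 0 and 1, we have $m=2\nu-1$ and $n=\nu^2$. The first phase then takes an expected $O(\nu\log\nu)$ LPs. Our results do not shorten the enumeration.

## 3. Lower Bounds

We first show that the algorithm of [14] has no bound in terms of $m\log n$.

**PROPOSITION.** *Algorithm 1 of [14] can take $n-1$ iterations when $m=1$. It can take $\rho^2-1$ iterations on a network with $2\rho+2$ nodes and no parallel arcs, for $\rho\ge2$.*

*Proof.* Let $K=\{x\ge0:\sum_jx_j=1\}$. Give the $n$ variables the criterion vectors $(t,1-t^2)$, for
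$$t=1,\ \tfrac12,\ \dots,\ 2^{-(n-2)},\ 0 .$$
Let $g=z_1+2^nz_2$. The optimal point is the one with $t=0$, and it is the incumbent from the start.

When the two current points have parameters $t$ and $0$, the algorithm uses the multiplier $1/t$. Its LP returns the point $t/2$ if that point exists, and this replaces $t$. Thus every point is visited, and one last iteration confirms the final segment.

For the second statement, send one unit of flow through a source, two layers of $\rho$ nodes each, and a sink. Join consecutive layers completely. Put the above vectors, with $\rho^2$ in place of $n$, on the $\rho^2$ middle arcs. This gives the same polygon $Z$. ∎

We now bound all algorithms. The following network is a version, with parallel arcs, of the constructions of Zadeh [16] and of Disser and Skutella [6].

### Preliminary Results

**LEMMA 5.** *For integers $q\ge1$ and $h\ge0$ there is a connected acyclic capacitated network with $2h+2$ nodes and $4qh+1$ arcs, with the following property. The minimum cost $C(f)$ of sending $f$ units from source to sink is non-decreasing, convex and piecewise linear, with $(2q)^h$ pieces.*

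*Proof.* For $h=0$ take one arc, of capacity 1 and cost 0.

Suppose a network has source $s'$, sink $t'$ and cost function $C$ on $[0,U]$. Choose $M$ greater than every slope of $C$. Add a new source $s$, a new sink $t$, and four bundles of $q$ arcs, each arc of capacity $U$:

- the bundles $s\to s'$ and $t'\to t$ have unit costs $2jM$, for $0\le j<q$;
- the bundles $s\to t'$ and $s'\to t$ have unit costs $(2j+1)M$, for $0\le j<q$.

Let $P$ and $Q$ be the convex cost functions of the two kinds of bundle. Averaging the flows in two bundles of the same kind preserves the total flow and the flow through the old network, and does not increase the cost. So the new cost function is
$$C^+(f)=\min\{2P(\xi_1)+2Q(\xi_2)+C(\xi_1-\xi_2)\},$$
where $\xi_1+\xi_2=f$, $\ 0\le\xi_1-\xi_2\le U$ and $0\le\xi_1,\xi_2\le qU$.

The first two terms are minimised by filling the cheapest arcs first. For $0\le\theta\le U$ and $0\le j<q$ this gives
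$$(\xi_1,\xi_2)=\begin{cases}(jU+\theta,\ jU)&\text{if } f=2jU+\theta,\\ ((j+1)U,\ jU+\theta)&\text{if } f=(2j+1)U+\theta.\end{cases}$$
Moving $\xi_1$ by $\delta$ from this value raises those terms by at least $2M|\delta|$, and changes the last term by less. Hence these points are optimal.

On the two kinds of interval, the slopes of $C^+$ are $4jM+C'(\theta)$ and $(4j+2)M-C'(U-\theta)$. The $2q$ ranges of slopes are disjoint and non-negative. The number of pieces is thus multiplied by $2q$. ∎

### Number of Evaluations

The proof below adapts the nested functions used for lower bounds in convex optimisation by Nemirovsky and Yudin [12].

**THEOREM 3.** *Let $m\ge3$ and $n\ge2m$. There are a network polytope $K$ with $m$ equations and $n$ bounded variables, criteria $c_1,c_2$, and a finite family of admissible concave functions $g$, with the following property.*

*Suppose a randomised algorithm has access to $g$ only through values and gradients, and locates the optimum with probability at least $2/3$ for every member of the family. Then, for some member, it makes $\Omega(m\log(2n/m))$ evaluations in expectation. This holds however much other computation it performs.*

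*Proof.* **The network.** Apply Lemma 5 with $h=\lfloor(m-1)/2\rfloor$ and $q=\lfloor n/(2m)\rfloor$. Add a free return arc from sink to source, with the maximum flow value as its capacity. If $m$ is even, add a pendant node and arc. There are now $m+1$ nodes and at most $n$ arcs. Add loops of cost zero and capacity 1 to make the number of arcs exactly $n$. Let $K$ be the set of circulations.

We have $h\ge m/4$ and $(2q)^3\ge8q\ge2n/m$. Therefore
$$l:=\lfloor h\log_2(2q)\rfloor=\Omega(m\log(2n/m)).$$

Let $c_1x=f$ be the flow in the return arc, and let $c_2x=-f-\delta\cdot\text{cost}(x)$, where $\delta>0$ is chosen below. The efficient frontier is the graph of $-f-\delta C(f)$. It has one edge for each piece of $C$.

**The functions.** Choose points in the interiors of $2^l$ different pieces, and label them in order by the binary words of length $l$. For a word $\omega$ of length at most $l$, take the smallest interval containing the points whose labels begin with $\omega$. Enlarge it by $(l+1-|\omega|)\eta$ at each end, and call the result $J_\omega$.

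For small $\eta>0$, the intervals $J_{\omega0}$ and $J_{\omega1}$ lie in the interior of $J_\omega$ and are more than $2\eta$ apart. The intervals with $|\omega|=l$ lie in the interiors of their pieces.

For a word $v$ of length $l$, write $v|i$ for its prefix of length $i$. Define a continuous function $\phi_v$ on the real line as follows:

- it equals $\varepsilon+\varepsilon^2+\dots+\varepsilon^i$ at both ends of $J_{v|i}$, for $0\le i\le l$;
- it is linear between consecutive such ends, and hence constant on $J_v$;
- it has slope $1/2$ to the left of $J_\emptyset$ and slope $-1/2$ to the right.

For small $\varepsilon>0$, every $\phi_v$ is concave. Outside $J_{v|i}$, it depends only on $v|i$.

Let $\bar\phi_v(f)$ be the average of $\phi_v$ over $[f-\eta,f+\eta]$, and put
$$g_v(z)=z_1+z_2+\bar\phi_v(z_1).$$
This function is concave and continuously differentiable, with positive partial derivatives.

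On the frontier it equals $\bar\phi_v(f)-\delta C(f)$. The maximum of $\bar\phi_v$ is attained only inside piece $v$. So, for one sufficiently small $\delta$, all optimal points of every $g_v$ lie in the relative interior of edge $v$. Locating the optimum therefore identifies $v$.

**The evaluations.** Choose $v$ uniformly at random, and consider an evaluation at $z$. The interval $[z_1-\eta,z_1+\eta]$ meets at most one of any two sibling intervals. Hence the words $\omega$ for which it meets $J_\omega$ are all prefixes of one word $v'$ of length $l$, which depends only on $z$.

The value and gradient of $g_v$ at $z$ are determined by the bits of $v$ up to and including its first disagreement with $v'$. Reveal these bits to the algorithm, or all bits if $v=v'$. The unrevealed bits remain uniform. Each evaluation therefore reveals at most two new bits in conditional expectation.

If some bit is unrevealed at the end, the conditional probability of success is at most $1/2$. Success with probability $2/3$ thus requires all $l$ bits to be revealed with probability at least $1/3$. The expected number of revealed bits is then at least $l/3$, and the expected number of evaluations is at least $l/6$. ∎

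## 4. Discussion

For totally unimodular equations with bounded variables, and for $m\ge3$ and $n\ge2m$, Theorems 1 and 3 determine the expected number of evaluations needed to locate the optimum in the worst case. It is $\Theta(m\log(2n/m))$.

If the whole frontier were listed, an ordinary binary search would attain this count, but the list can be exponentially long. Algorithm A attains it with polynomial work. The choice $k=n$ gives the optimal order of evaluations, while $k=1$ gives the running time stated for networks.

The lower bound concerns evaluations of $g$, and it uses large capacities. It does not show that $O(\nu\log\nu)$ is optimal for assignment problems. For general integer matrices, our bounds still depend on $\Delta$. We do not know whether a deterministic polynomial algorithm can avoid the extra logarithm in Theorem 2. The minimisation problem of [14] is not treated here.

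## REFERENCES

[1] BRODER, A. (1989), Generating random spanning trees, *Proc. 30th IEEE Symposium on Foundations of Computer Science*, 442–447.

[2] CLARKSON, K.L. (1995), Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, **42**, 488–499.

[3] COOK, W., GERARDS, A.M.H., SCHRIJVER, A. AND TARDOS, É. (1986), Sensitivity theorems in integer linear programming, *Mathematical Programming*, **34**, 251–264.

[4] DADUSH, D., KOH, Z.K., NATURA, B. AND VÉGH, L.A. (2023), An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, *Mathematics of Operations Research*, **48**, 1934–1958.

[5] DESHPANDE, A. AND RADEMACHER, L. (2010), Efficient volume sampling for row/column subset selection, *Proc. 51st IEEE Symposium on Foundations of Computer Science*, 329–338.

[6] DISSER, Y. AND SKUTELLA, M. (2019), The simplex algorithm is NP-mighty, *ACM Transactions on Algorithms*, **15**, Article 5.

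[7] EDMONDS, J. (1965), Lehman's switching game and a theorem of Tutte and Nash-Williams, *J. Res. Nat. Bur. Standards*, **69B**, 73–77.

[8] GEOFFRION, A.M. (1967), Solving bicriterion mathematical programs, *Operations Research*, **15**, 39–54.

[9] JÜTTNER, A. (2005), On resource constrained optimization problems, *Proc. 4th Japanese-Hungarian Symposium on Discrete Mathematics and Its Applications*.

[10] MEGIDDO, N. (1983), Applying parallel computation algorithms in the design of serial algorithms, *J. ACM*, **30**, 852–865.

[11] MEHLHORN, K. AND ZIEGELMANN, M. (2000), Resource constrained shortest paths, *Proc. 8th European Symposium on Algorithms*, 326–337.

[12] NEMIROVSKY, A.S. AND YUDIN, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

[13] ORLIN, J.B. (1993), A faster strongly polynomial minimum cost flow algorithm, *Operations Research*, **41**, 338–350.

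[14] PRASAD, V.R., ANEJA, Y.P. AND NAIR, K.P.K. (1990), Optimization of bicriterion quasi-concave function subject to linear constraints, *Opsearch*, **27**, No. 2.

[15] TARDOS, É. (1986), A strongly polynomial algorithm to solve combinatorial linear programs, *Operations Research*, **34**, 250–256.

[16] ZADEH, N. (1973), A bad network problem for the simplex method and other minimum cost flow algorithms, *Mathematical Programming*, **5**, 255–266.

## APPENDIX

### Proof of Lemma 3

We first show that $d$ lies in no proper subspace spanned by columns of $A$. Such a subspace is annihilated by a row $\pi$ of $A_{B'}^{-1}$, for some basis $B'$. By Cramer's rule, each non-zero number $\pi a_j$ has absolute value between $1/\Delta$ and $\Delta$.

Let $p$ be the last index with $\pi a_p\ne0$, and put $M=\Delta^2+2$. Then
$$|\pi d|\ \ge\ \frac{M^p}{\Delta}-\Delta\sum_{j<p}M^j\ >\ M^p\Big(\frac1\Delta-\frac{\Delta}{M-1}\Big)\ >\ 0 .$$

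Now find $x$ maximising $wx$ on $K$. As the second LP, take
$$\max\{w\zeta:\ A\zeta=d,\ \ \zeta_j\ge0\text{ if }x_j=0,\ \ \zeta_j\le0\text{ if }x_j=u_j\}. \tag{7}$$
For small $\varepsilon>0$ we have $0\le\hat x+\varepsilon e\le u$. Hence $\zeta=e+(\hat x-x)/\varepsilon$ is feasible in (7).

By complementary slackness, the feasible set of the dual of (7) is exactly the set of optimal dual vectors of the first LP. The objective of that dual is to minimise $yd$. So the minimum is attained.

Let $\zeta$ be optimal in (7). For every minimising $y$, the vector $w-yA$ vanishes on the support of $\zeta$. The columns in this support span $d$, so by the first paragraph they span $\mathbb R^m$. Thus $y$ is unique and (ii) holds. Property (i) holds because replacing $w$ by $tw+y'A$ replaces each optimal dual vector $y$ by $ty+y'$.

For (iii), apply complementary slackness to both LPs. A vector $s=w-yA$ equals $s(w)$ if and only if there are $x\in K$ and $\zeta$ feasible in the corresponding problem (7) such that, for every $j$,

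- $s_j\le0$, unless $x_j=u_j$ and $\zeta_j=0$;
- $s_j\ge0$, unless $x_j=0$ and $\zeta_j=0$.

As $(x,\zeta)$ varies, only finitely many systems of sign conditions arise, and this list does not depend on $w$.

Fix one such system and a basis $B'$. The points $w$ of a given segment at which $r^{B'}(w)$ satisfies the system form a closed subsegment, possibly empty. On this subsegment $s=r^{B'}$. By (ii), these finitely many subsegments cover the whole segment. This proves (iii). ∎
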